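\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Optimal Synthesis for Unicycle Vehicles\\ With Semialgebraic Sensor Ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A unicycle that can reverse and turn on the spot must reach a goal along a shortest path without losing sight of a landmark. Optimal syntheses are known for planar sensor cones and for forward-looking cameras with vertical limits. We give a synthesis for every rigidly mounted sensor whose footprint at the height of the landmark is semialgebraic and is the closure of its interior. This covers bounded three-dimensional sensor ranges pointing in any direction, an extension proposed by Salaris, Pallottino and Bicchi. The infimal length is that of a path governed by one first integral and containing at most one generalized circular arc. These paths give a finite language and a finite analytic partition. We also determine exactly when a shortest path exists. For a level camera with horizontal aperture $\delta<\pi$, pan angle $\Gamma\in[0,\pi/2]$ and a vertical limit that hides the landmark at close range, shortest paths always exist if and only if $\Gamma\ge\max\{\pi/4,(\pi-\delta)/2\}$.
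\end{abstract}

\section{Introduction}

A robot that steers by a camera, or a survey vehicle that inspects an object with a sonar, has to keep a landmark inside a region attached to its body. This region is seldom a planar cone. A camera has upper and lower image borders and may be panned, tilted or rolled. A sonar has a minimum and a maximum range. Several sensors may be combined, and the vehicle may hide part of their view. The admissible bearings then depend on the distance to the landmark, and need not form an interval.

This paper studies shortest paths of a unicycle under constraints of this general kind.

Shortest nonholonomic paths go back to Dubins~\cite{Dubins} and to Reeds and Shepp~\cite{RS}. For a frontal symmetric Field--Of--View (FOV), Bhattacharya, Murrieta-Cid and Hutchinson~\cite{BMH} identified the extremals as segments and logarithmic spirals, and the global synthesis was completed in~\cite{SFPB,HEM}. Salaris, Pallottino and Bicchi~\cite{SPB} obtained a finite language and a partition of the plane for a planar cone of aperture at most $\pi/2$ and arbitrary orientation; see also~\cite{SPB2}. They proposed as an extension a bounded 3D sensor range with arbitrary pointing direction. The closest later results are those of Salaris, Cristofaro, Pallottino and Bicchi, who treated a forward-looking camera with vertical limits~\cite{V} and with a rectangular image~\cite{HV}. They discovered that shortest paths may fail to exist, and constructed $\varepsilon$-optimal ones. The zigzag approximation used below is their idea. Minimum time, which we do not address, is studied in~\cite{Time}.

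We extend the synthesis of~\cite{SPB} to every semialgebraic footprint that is the closure of its interior, with no assumption of convexity, symmetry or scale invariance. Theorem~\ref{th:main} gives the optimal length and a sufficient family of paths. Theorem~\ref{th:exist} is a necessary and sufficient condition for existence, and Theorem~\ref{th:finite} gives the finite language and partition. The scaling arguments of~\cite{SPB,SFPB} are not available in this setting. We use instead three classical tools: Clairaut's first integral, convex duality and the Reeb graph. For a general footprint the borders of the partition are defined implicitly. For a level, panned camera that does not see the axle direction, Theorem~\ref{th:camera} reduces the problem to two monotone scalar equations.

\section{Problem Definition}

Identify the plane of motion with $\mathbb C$, with the origin $O$ at the projection of the landmark. The vehicle has position $q=\rho e^{i\psi}$, heading $\theta$ and velocity $\dot q=\nu e^{i\theta}$, where $\nu$ may have either sign. In terms of the bearing $\beta=\psi+\pi-\theta$,
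\begin{equation}\label{eq:kin}
\dot\rho=-\nu\cos\beta,\qquad \rho\dot\psi=\nu\sin\beta .
\end{equation}
In the frame of the vehicle the landmark is at $z=\rho e^{i\beta}$. It is visible when $z$ belongs to the \emph{footprint} $\Omega$, the horizontal section of the sensor range at the height of the landmark.

\emph{Throughout, $\Omega$ is semialgebraic and is the closure of its interior.} We use standard facts on semialgebraic sets~\cite{BCR}: cylindrical decomposition, existence of one-sided limits, and the uniform bound on the number of components in a semialgebraic family.

A path is \emph{feasible} if $q$ is Lipschitz, $z\in\Omega$ at all times, and, where $q\ne O$, the heading is continuous and $\dot q=\nu e^{i\theta}$ almost everywhere. Its length is $L=\int|\dot q|\,dt$, so rotations on the spot are free. As in~\cite{SPB}, a path may go through $O$ if $0\in\Omega$. The \emph{sweep} of a path is $\Theta=\int\dot\psi\,dt$. A path that meets $O$ may be assigned any sweep.

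A \emph{window} is a connected component of $\Omega\cap\{|z|=\rho\}$. Rotations on the spot move $z$ freely within its window. There are finitely many critical radii, including $0$, such that over each remaining interval $\Omega$ is a full annulus or a finite disjoint union of bands
\[
\phi_1(\rho)\le\beta\le\phi_2(\rho),\qquad \phi_1<\phi_2\ \text{ analytic}.
\]
Hence the windows form a finite graph $G$, the Reeb graph of $|z|$ on $\Omega$. Its edges are the bands and annuli, possibly unbounded, and its vertices are the windows at critical radii. An end of an edge is attached to the window containing its limit arc. The natural map $\Omega\to G$ is continuous, and no vertex is isolated. We give $G$ the metric $|d\rho|$ and write $o$ for the window $\{0\}$, if present.

A \emph{state} is a pair $(u,\psi)$ with $u\in G\setminus\{o\}$ and $\psi\in\mathbb R/2\pi\mathbb Z$. If there is at most one window per radius, as in the works cited above, a state is just a position. Otherwise, the problem with free end headings is solved by comparing finitely many pairs of states. The start is $Q=(u_Q,\psi_Q)$ and the goal is $P=(u_P,0)\neq Q$. We write $d(Q,P)$ for the infimum of the lengths of feasible paths from $Q$ to $P$. A sweep is \emph{admissible} if $\Theta\equiv-\psi_Q \pmod{2\pi}$.

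Paths will be described by words in the alphabet $\{*,S^\pm,E_1^\pm,E_2^\pm,Z\}$. Here $*$ is a rotation on the spot, $S$ is a segment, $E_i$ is an arc with $\beta=\phi_i(\rho)$, and the superscript is the sign of $\nu$. The letter $Z$ is defined in the next section.

\begin{remark}
For polygonal footprints, such as that of a pinhole camera in any attitude, the arcs $E_i$ are elementary. A side whose line contains $0$ gives a logarithmic spiral, possibly degenerate. By~\eqref{eq:kin}, a side $\rho\cos(\beta-\alpha)=h\ne0$ gives
\[
\psi=\beta+\cot\alpha\,\ln\left|\frac{\cos\beta}{\cos(\beta-\alpha)}\right|+\mathrm{const}.
\]
For $\sin\alpha=0$ this becomes the involute $\psi=\beta-\tan\beta+\mathrm{const}$ of~\cite{V}.
\end{remark}

\section{Tools for the shortest path synthesis}

We first compute the cost of circling the landmark, and then bound the length of an arbitrary feasible path from below.

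\begin{definition}
A window is \emph{lateral} if it meets the axle $\operatorname{Re}z=0$. For a lateral window put $m=\rho$. For a non-lateral window inside an edge, shift $\phi_1,\phi_2$ by a common multiple of $\pi$ into $(-\pi/2,\pi/2)$ and put
\begin{equation}\label{eq:m}
m=\rho\,\frac{\sec\phi_1+\sec\phi_2}{\tan\phi_2-\tan\phi_1}
 =\rho\,\frac{\cos\phi_1+\cos\phi_2}{\sin(\phi_2-\phi_1)}>\rho .
\end{equation}
At a non-lateral vertex, $m\in(0,\infty]$ is the least of the limits along the incident edges. A \emph{trap} is a non-lateral window at which $m$ has a strict local minimum.
\end{definition}

The lateral windows form a closed set and $m\ge\rho$, so $m$ is lower semicontinuous. It is semialgebraic on each edge, so there are finitely many traps.

A \emph{slide} $Z$ by an angle $\lambda$, at a window $v$ with $m(v)<\infty$, is a formal move that adds $\lambda$ to $\psi$ and has length $m(v)|\lambda|$.

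\begin{proposition}\label{pr:slide}
For every $\varepsilon>0$, a slide at $v\neq o$ can be replaced by finitely many feasible arcs of total length at most $m(v)|\lambda|+\varepsilon$. If $v$ is not a trap, this holds with $\varepsilon=0$.
\end{proposition}
\begin{proof}
If $v$ is lateral, drive along the circle centered at $O$. Otherwise take a short segment $I\subset G$ of non-lateral windows that starts at $v$. We can choose it so that $m\to m(v)$ along $I$. If $v$ is not a trap, the semialgebraic set $\{m\le m(v)\}$ accumulates at $v$, and we choose $I$ inside this set.

Let $\lambda>0$. Go from $v$ to $v'\in I$ and back, with bearing $\phi_2$ while $\rho$ decreases and $\phi_1$ while it increases. The sweep and the length of this zigzag are
\begin{equation}\label{eq:zig}
\int_{[v,v']}\frac{\tan\phi_2-\tan\phi_1}{\rho}\,|d\rho|,\qquad
\int_{[v,v']}m\,\frac{\tan\phi_2-\tan\phi_1}{\rho}\,|d\rho| .
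\end{equation}
The first integrand is positive and bounded. For large $N$, choose $v'$ so that the sweep is $\lambda/N$, and repeat the zigzag $N$ times. The total length is at most $\lambda\sup_{[v,v']}m$, and $v'\to v$ as $N\to\infty$. For $\lambda<0$, reverse the path.
\end{proof}

Put $\tau=\tan\beta$, and let $\sigma=1$ when $\rho$ decreases and $\sigma=-1$ when it increases. Then~\eqref{eq:kin} gives
\begin{equation}\label{eq:forms}
dL=\sqrt{1+\tau^2}\,|d\rho|,\qquad d\psi=\frac{\sigma\tau}{\rho}\,|d\rho| .
\end{equation}

\begin{definition}
For a window $u$ inside an edge, let $T(u)=\{\tan\beta:\rho e^{i\beta}\in u,\ \cos\beta\ne0\}$. For $|c|\le m(u)$ let
\begin{equation}\label{eq:p}
p(u,c)=\inf_{\tau\in T(u)}\Big(\sqrt{1+\tau^2}-\frac{c\tau}{\rho}\Big),\qquad w(u,c)=p(u,c)+p(u,-c).
\end{equation}
\end{definition}

The set $T(u)$ is closed, and is a compact interval if $u$ is not lateral. So the infimum is attained unless $u$ is lateral and $|c|=\rho$. By strict convexity there are at most two minimizers, and only one if $u$ is not lateral. A minimizer either equals $\tan\arcsin(c/\rho)$ or comes from an end of the window. In the first case $|\rho\sin\beta|=|c|$, which is Clairaut's relation for a segment $S$. The second case gives an arc $E_i$.

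\begin{proposition}\label{pr:p}
For $|c|\le m(u)$,
\[
w(u,c)\ge2\Big(1-\frac{|c|}{m(u)}\Big),\qquad |p(u,c)|\le\Big(1+\frac{|c|}{\rho}\Big)p(u,0).
\]
\end{proposition}
\begin{proof}
If $u$ is lateral, $p(u,\pm m)\ge0$. If it is not, then $m>\rho$, so the minimizers for $m$ and $-m$ are $\tan\phi_2$ and $\tan\phi_1$, and~\eqref{eq:m} gives $w(u,m)=0$. As $w(u,\cdot)$ is even and concave with $w(u,0)\ge2$, the first bound follows. Testing~\eqref{eq:p} with a minimizer for $c=0$ gives $p(u,\pm c)\le(1+|c|/\rho)p(u,0)$. Finally, $p(u,c)\ge-p(u,-c)$.
\end{proof}

\begin{definition}
A \emph{route} $R$ is a walk without backtracking in $G$ from $u_Q$ to a window $v$, the \emph{pivot}, followed by a walk without backtracking from $v$ to $u_P$. Either walk may be trivial. Put $m_R=\min_Rm$ and
\[
\Phi_R(c)=\int_Rp(u,\sigma c)\,|d\rho|,\qquad
J(R,\Theta)=\sup_{|c|\le m_R}\big(c\Theta+\Phi_R(c)\big),
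\]
with $J=\infty$ if $\Phi_R(0)=\infty$.
\end{definition}

If $o\in R$, only $c=0$ is allowed. If $\Phi_R(0)$ and $m_R$ are finite, then $\Phi_R$ is finite, concave and continuous on $[-m_R,m_R]$, by Proposition~\ref{pr:p} and dominated convergence. The supremum is then attained.

Let $\tilde G$ be the universal cover of the component of $u_Q$, and fix a lift $x$ of $u_Q$. It is a tree whose closed balls are compact. A route is specified by a lift $y$ of $u_P$ and a point $v\in\tilde G$. It covers the \emph{trunk} $[x,y]$ once, and the \emph{tail}, which joins the trunk to $v$, once in each direction. Thus
\begin{equation}\label{eq:tail}
\Phi_R(c)=\int_{[x,y]}p(u,\sigma c)\,|d\rho|+\int_{\rm tail}w(u,c)\,|d\rho| .
\end{equation}

\begin{theorem}\label{th:lower}
Let $\gamma$ be a feasible path from $Q$ to $P$ with sweep $\Theta$, lifted to $\tilde G$. Let $v$ minimize $m$ along $\gamma$, and let $R$ be the route with the same ends and pivot $v$. Then $L(\gamma)\ge J(R,\Theta)$.

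Suppose moreover that $L(\gamma)=c\Theta+\Phi_R(c)$ for some $|c|\le m(v)$, and that $m>|c|$ along $\gamma$ except at finitely many non-lateral windows. Then $\Theta=\int_R(\sigma\tau/\rho)|d\rho|$ for a measurable choice of minimizers $\tau$ of $p(u,\sigma c)$.
\end{theorem}

The proof is in Appendix~\ref{ap:lower}. It rests on the fact that extra passages through a window come in opposite pairs, each of which contributes $w\ge0$.

\section{Optimal paths along a route}

We now describe the paths for which this bound is an equality.

\begin{definition}\label{def:can}
Let $R$ be a route whose pivot satisfies $m(v)=m_R<\infty$, and let $|c|\le m(v)$. A path of finite length along $R$ is \emph{canonical}, with constant $c$, if the following hold.
\begin{enumerate}
\item[(i)] At all but finitely many points, $\tau$ is a minimizer of $p(u,\sigma c)$. Where there are two, the one with larger $\sigma\tau$ is used before some fixed \emph{change point} of $R$, and the other after it. Forward motion is used if both directions are possible.
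\item[(ii)] There is a single slide, at the pivot, and $c\lambda=m(v)|\lambda|$. The value $\lambda=0$ is allowed.
\item[(iii)] If the tail is nontrivial, then $|c|=m(v)$.
\end{enumerate}
A canonical path from $Q$ to $P$ is \emph{minimal} if its length is $d(Q,P)$.
\end{definition}

Rule (i) is semialgebraic, so it gives finitely many arcs $S$ and $E_i$. At a junction, the two one-sided limits of $z$ lie in the same window and are joined by a rotation on the spot. The path is therefore feasible apart from its slide. If $v=o$, the slide only means that the part after the last visit to $O$ is rotated about $O$ so as to end at $P$, which keeps the path feasible.

By~\eqref{eq:forms} and~\eqref{eq:p}, a path satisfying (i) and (ii) has $L-c'\Theta\ge\Phi_R(c')$ for all $|c'|\le m_R$, with equality at $c'=c$. Hence
\begin{equation}\label{eq:L}
L=c\Theta+\Phi_R(c)=J(R,\Theta).
\end{equation}

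\begin{proposition}\label{pr:route}
Suppose $\Phi_R(0)<\infty$ and $m(v)=m_R<\infty$, and let $c$ be any maximizer in $J(R,\Theta)$. Then some path with constant $c$ and sweep $\Theta$ satisfies (i) and (ii).
\end{proposition}
\begin{proof}
The case $v=o$ is immediate. Otherwise let $s^-\le s^+$ be the extreme values of $\sigma\tau/\rho$ over the minimizers of $p(u,\sigma c)$. They are defined at all but finitely many points of $R$. The function $c\mapsto p(u,\sigma c)$ is a minimum of affine functions, and its left and right derivatives are $-s^-$ and $-s^+$. By monotone convergence of difference quotients, those of $\Phi_R$ are $-\int_Rs^-$ and $-\int_Rs^+$.

If $|c|<m(v)$, both integrals are finite, and maximality gives $\int_Rs^-\le\Theta\le\int_Rs^+$. The sweep varies continuously between these bounds as the change point moves along $R$. So $\Theta$ is obtained with $\lambda=0$.

If $c=m(v)$, maximality gives $\int_Rs^-\le\Theta$. The function $s^-$ is bounded below by the integrable function $(p(u,0)-p(u,\sigma c))/c$, so it is integrable. Use $s^-$ throughout, with $\lambda=\Theta-\int_Rs^-\ge0$. The case $c=-m(v)$ is symmetric. In every case the length is finite, because $\sqrt{1+\tau^2}=p(u,\sigma c)+c\sigma\tau/\rho$.
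\end{proof}

Next we optimize over routes and sweeps.

\begin{proposition}\label{pr:min}
If $d(Q,P)<\infty$, then $d(Q,P)$ is the minimum of $J(R,\Theta)$ over routes and admissible sweeps. Some minimizing pair has $m(v)=m_R$.
\end{proposition}
\begin{proof}
Theorem~\ref{th:lower} gives $\inf J\le d$. Conversely, suppose $J(R,\Theta)<\infty$. Then $m_R<\infty$, since otherwise $R$ is trivial and $\Theta=0$, that is, $Q=P$. Move the pivot to a point of $R$ where $m$ is least. This keeps $m_R$ and can only shorten the tail, so by~\eqref{eq:tail} it does not increase $J$. Propositions~\ref{pr:route} and~\ref{pr:slide} now give $d\le J(R,\Theta)$.

It remains to show that the infimum is attained. Since $J\ge\Phi_R(0)\ge\int_R|d\rho|$, only finitely many $y$ and a compact set of pivots matter. Fix $y$ such that $p(u,0)$ is integrable on the trunk. If the trunk contains $o$, then $J$ does not depend on $\Theta$. Otherwise let $\tau_0(u)$ be the largest minimizer of $p(u,0)$, and put
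\begin{equation}\label{eq:T0}
\Theta_0=\int_{[x,y]}\frac{\sigma\tau_0}{\rho}\,|d\rho| .
\end{equation}
Testing~\eqref{eq:p} with $\tau_0$ gives $\Phi_R(c)\le\Phi_R(0)-c\Theta_0$, because the two passages along the tail cancel. So the convex function $J(R,\cdot)$ is least at $\Theta_0$, whatever the pivot. It thus suffices to consider the two admissible sweeps adjacent to $\Theta_0$.

Finally, for fixed $y$ and $\Theta$, the function $J$ is lower semicontinuous in $v$. Indeed, let $v_n\to v$, with routes $R_n$ and $R$, and let $c=0$ or $|c|<m_R$. Lower semicontinuity of $m$ gives $|c|\le m_{R_n}$ for large $n$. Fatou's lemma in~\eqref{eq:tail} then gives $\liminf J(R_n,\Theta)\ge c\Theta+\Phi_R(c)$. The supremum over these $c$ is $J(R,\Theta)$.
\end{proof}

\begin{proposition}\label{pr:turn}
For every minimizing pair with $m(v)=m_R$, some maximizer $c$ in $J(R,\Theta)$ satisfies (iii).
\end{proposition}
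\begin{proof}
Suppose that the tail is nontrivial and that neither of $\pm m(v)$ maximizes $F(c)=c\Theta+\Phi_R(c)$. Take a maximizer $c_0$ and a number $c_1\in(|c_0|,m(v))$ with $F(\pm c_1)<F(c_0)$. Retract the pivot along the tail to $v'$. The new function $\hat F$ is concave on a domain at least as large, and on $[-c_1,c_1]$
\[
\hat F(c)=F(c)-\int_{[v',v]}w(u,c)\,|d\rho|<F(c)
\]
by Proposition~\ref{pr:p}. For $v'$ close to $v$ we still have $\hat F(\pm c_1)<\hat F(c_0)$. So $\hat F$ attains its maximum in $[-c_1,c_1]$, and $J$ has strictly decreased. This contradicts minimality.
\end{proof}

\section{Shortest paths from any state}

The results above combine into a sufficient family for every footprint.

\begin{theorem}\label{th:main}
If $Q\neq P$ and $d(Q,P)<\infty$, there is a minimal canonical path from $Q$ to $P$, and
\[
d(Q,P)=\min_R\ \min_{\Theta\equiv-\psi_Q}\ \sup_{|c|\le m_R}\Big(c\Theta+\int_Rp(u,\sigma c)\,|d\rho|\Big).
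\]
For every $\varepsilon>0$, replacing its slide by finitely many arcs gives a feasible path of length at most $d(Q,P)+\varepsilon$.
\end{theorem}
\begin{proof}
Take the pair given by Proposition~\ref{pr:min} and the constant given by Proposition~\ref{pr:turn}. Apply Proposition~\ref{pr:route}, equation~\eqref{eq:L} and Proposition~\ref{pr:slide}.
\end{proof}

We can now say exactly when $\varepsilon$ is needed.

\begin{theorem}\label{th:exist}
Let $Q\ne P$ and $d(Q,P)<\infty$. A shortest feasible path from $Q$ to $P$ exists if and only if some minimal canonical path has no nonzero slide at a trap. In that case there is one with finitely many arcs.

Shortest paths exist between all states at finite distance if and only if $\Omega$ has no trap.
\end{theorem}
\begin{proof}
Both ``if'' statements, and the finiteness of the number of arcs, follow from Theorem~\ref{th:main} and Proposition~\ref{pr:slide}.

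Let $\gamma$ be a shortest feasible path. Choose $v$ minimizing $m$ along $\gamma$, and not a trap if possible. By Theorem~\ref{th:lower}, the corresponding pair $(R,\Theta)$ is minimizing. Take $c$ from Proposition~\ref{pr:turn}. If $v$ is not a trap, Proposition~\ref{pr:route} gives the required path.

Otherwise, every window of $\gamma$ with $m=|c|$ is a trap. So the second part of Theorem~\ref{th:lower} applies, and $\Theta$ is the sweep of a measurable choice of minimizers along $R$. Two minimizers can occur only at lateral windows. These form a compact subset of $R$ on which $|c|<m=\rho$, and hence $|c|\le(1-\eta)\rho$ for some $\eta>0$. Every minimizer there satisfies $\eta|\tau|\le p(u,\sigma c)\le2p(u,0)$. It follows that $s^-$ and $s^+$ are both integrable, and that $\int_Rs^-\le\Theta\le\int_Rs^+$. A suitable change point now gives a minimal canonical path with $\lambda=0$.

Finally, let $v$ be a trap, $P=(v,0)$ and $Q=(v,\psi_Q)$ with $\psi_Q\ne0$ small. Then $d(Q,P)\le m(v)|\psi_Q|$. The route of a minimal canonical path therefore stays in a contractible neighborhood of $v$ in which $v$ is the only minimizer of $m$. Its pivot is $v$, so the route is trivial and the path is a nonzero slide at $v$. By the first part, no shortest path exists.
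\end{proof}

For example, a finite union of planar cones with apex at the vehicle has no trap, whatever the apertures, because $m$ is proportional to $\rho$ along each edge.

\begin{theorem}\label{th:finite}
The number of letters of a minimal canonical path is bounded in terms of $\Omega$ alone. If $\Omega$ is a convex polygon with $n\ge1$ sides, bounded or not, it is at most $Kn$ for an absolute constant $K$.

For each goal $P$, the states $Q\ne P$ with $d(Q,P)<\infty$ split into finitely many connected analytic submanifolds. On each of them $d(\cdot,P)$ is analytic, and one word describes a minimal canonical path from every state. On each of them, either these paths have no nonzero slide at a trap, or no state admits a shortest path.
\end{theorem}

The proof is in Appendix~\ref{ap:finite}. In particular, a single finite language serves all pinhole cameras with a rectangular image, whatever their position, pan, tilt and roll.

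\section{Optimal synthesis for a camera with generic $\Gamma$}

Consider a camera above the center of the vehicle, with no tilt or roll. Let $\Gamma\in[0,\pi/2]$ be its pan angle and $\delta\in(0,\pi)$ its horizontal aperture. The footprint is
\begin{equation}\label{eq:cam}
|\beta-\Gamma|\le\delta/2,\qquad \rho\cos(\beta-\Gamma)\ge b,
\end{equation}
where $b\ge0$ is the depth at which the landmark leaves the image vertically. The case $b=0$ is the cone of~\cite{SPB}, and $\Gamma=0$ is the camera of~\cite{HV}. Here $G=[b,\infty)$ and $\phi_{1,2}=\Gamma\mp\varphi$, where $\varphi(\rho)=\min\{\delta/2,\arccos(b/\rho)\}$.

\begin{corollary}
Let $b>0$. Shortest paths exist between all states of~\eqref{eq:cam} if and only if
\[
\Gamma\ge\max\{\pi/4,\ (\pi-\delta)/2\}.
\]
\end{corollary}
\begin{proof}
All distances are finite, since $p(\rho,0)=\sec\max\{\Gamma-\varphi,0\}$ is locally integrable on $[b,\infty)$. A window is lateral exactly when $\Gamma+\varphi\ge\pi/2$, and then $m=\rho$. Otherwise $m=\rho\cos\Gamma/\sin\varphi$, which equals $2b\cos\Gamma/\sin2\varphi$ as long as $\varphi<\delta/2$. So $m$ strictly decreases up to
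\[
\rho^*=b/\cos\varphi^*,\qquad \varphi^*=\min\{\pi/4,\ \delta/2,\ \pi/2-\Gamma\},
\]
and strictly increases afterwards. There is no trap exactly when the window at $\rho^*$ is lateral, that is, when $\varphi^*=\pi/2-\Gamma$. Apply Theorem~\ref{th:exist}.
\end{proof}

For the rest of this section assume $b\ge0$, $\Gamma+\delta/2<\pi/2$ and $\rho_Q,\rho_P>b$. Rule (i) then selects the bearing $\beta(\rho,\sigma c)\in[\phi_1,\phi_2]$ whose sine is nearest to $\sigma c/\rho$. The function $\rho\sin\phi_2$ increases, while $\rho\sin\phi_1$ decreases as long as $\varphi<\delta/2$ and is linear afterwards. Hence each inward part of a canonical path is a subword of $E_1^+S^+E_2^+$ or $E_1^+S^+E_1^+$, and each outward part is the reverse of such a subword.

Let $\bar\rho$ be the radius between $\rho_Q$ and $\rho_P$ that is nearest to $\rho^*$. The \emph{positive chain} consists of the following canonical paths from radius $\rho_Q$ to radius $\rho_P$, in this order.
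\begin{itemize}
\item[(A)] There is no tail, $\lambda=0$, and $c$ grows from $0$ to $m(\bar\rho)$.
\item[(B)] The pivot $a>0$ moves from $\bar\rho$ to $\rho^*$, with $c=m(a)$ and $\lambda=0$.
\item[(C)] If $b>0$, the pivot is $\rho^*$, $c=m(\rho^*)$, and $\lambda$ grows from $0$ to $\infty$.
\end{itemize}
The \emph{negative chain} has the opposite signs of $c$ and $\lambda$. Both chains start with the sweep $\Theta_0$ of~\eqref{eq:T0}. Define $\vartheta\in[0,2\pi)$ by $\Theta_0+\vartheta\equiv-\psi_Q$.

\begin{theorem}\label{th:camera}
Under these assumptions the sweep is continuous and monotone along each chain, and $dL=c\,d\Theta$.
\begin{itemize}
\item If $b>0$, take chain members with sweeps $\Theta_0+\vartheta$ and $\Theta_0+\vartheta-2\pi$. The shorter of the two is minimal.
\item If $b=0$, the sweeps tend to $\Theta_0\pm\Psi$, where, with $\kappa=\cos\Gamma/\sin(\delta/2)$,
\[
\Psi=\delta+\tan\phi_2\ln\frac{\kappa}{\sin\phi_2}-\tan\phi_1\ln\frac{\kappa}{|\sin\phi_1|}
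\]
and the last term is $0$ if $\phi_1=0$. The canonical path through $O$ is shortest exactly when $\Psi\le\vartheta\le2\pi-\Psi$. Otherwise the preceding rule applies to those of the two members that exist.
\end{itemize}
\end{theorem}
\begin{proof}
By~\eqref{eq:zig}, a nonzero slide at $a\ne\rho^*$ can be strictly shortened by zigzags on the side of $\rho^*$. So every minimal canonical path belongs to a chain or passes through $O$. Reversing paths exchanges the two chains, and it suffices to study the positive one.

The bearings stay away from $\pm\pi/2$, so $\Theta$ and $L$ are locally Lipschitz along the chain. In (A) and (B) we have $\partial_c\Phi_R=-\Theta$. In (B) we also have $\partial_a\Phi_R=\pm w(a,m(a))=0$. Thus~\eqref{eq:L} gives $dL=c\,d\Theta$, which clearly holds in (C) as well.

Monotonicity is immediate in (A) and (C). In (B) with $a<\rho^*$, we have $c>\rho$ on the whole route. The bearings are then $\phi_2$ inwards and $\phi_1$ outwards, and extending the tail increases the sweep. In (B) with $a>\rho^*$, the constant $c$ decreases along the chain, and
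\[
\Theta=\int_a^{\rho_Q}\tan\beta(\rho,c)\frac{d\rho}{\rho}-\int_a^{\rho_P}\tan\beta(\rho,-c)\frac{d\rho}{\rho}.
\]
On arcs $E_i$ the bearing does not depend on $c$, and on segments $c\,\partial_c\tan\beta=-\rho\,\partial_\rho\tan\beta$. Therefore, almost everywhere,
\begin{equation}\label{eq:der}
\frac{d\Theta}{d\ln c}=D-\big(\tan\phi_2(a)-\tan\phi_1(a)\big)\frac{d\ln a}{d\ln c},
\end{equation}
where $D$ is the total variation of $\tan\beta$ on the segments. As $\Omega$ is convex, there are at most two segments: one with $\operatorname{Im}z=c$ and one with $\operatorname{Im}z=-c$.

If $\varphi(a)=\delta/2$, then $d\ln a/d\ln c=1$. The bearings on the two segments have opposite signs and lie in $[\phi_1(a),\phi_2(a)]$. So~\eqref{eq:der} is nonpositive.

Otherwise $\varphi=\varphi(a)$ lies in $(\pi/4,\pi/2-\Gamma)$ and $c=2b\cos\Gamma/\sin2\varphi$. Put $g=\cos2\Gamma$ and $k=-\cos2\varphi$, so that $0<k<g\le1$. On $\operatorname{Im}z=\pm c$, condition~\eqref{eq:cam} gives $\operatorname{Re}z\ge(b\mp c\sin\Gamma)/\cos\Gamma>0$. Hence
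\[
D\le\frac{2bc\cos\Gamma}{b^2-c^2\sin^2\Gamma}=\frac{2(1+g)\sin2\varphi}{g^2-k^2}.
\]
Moreover, $\tan\phi_2-\tan\phi_1=2\sin2\varphi/(g-k)$ and $d\ln a/d\ln c=(1+k)/(2k)$. Substituting,
\[
\frac{d\Theta}{d\ln c}\le\frac{2\sin2\varphi}{g-k}\Big(\frac{1+g}{g+k}-\frac{1+k}{2k}\Big)=-\frac{(1-k)\sin2\varphi}{k(g+k)}<0 .
\]

The sweep is therefore monotone. Since $dL=c\,d\Theta$, the length on each chain is a strictly increasing function of $|\Theta-\Theta_0|$. This proves the case $b>0$.

For $b=0$ we have $a=c/\kappa$. Let $c\to0$. The segments contribute $\delta$ to the limit of $\Theta-\Theta_0$. The arc $E_2$, between the radii $c/\sin\phi_2$ and $c/\kappa$, contributes the second term of $\Psi$. The sweep of the arcs $E_1$, less $\Theta_0$, gives the third. Also $L$ tends to the length of the canonical path through $O$, by~\eqref{eq:L} and dominated convergence. So a chain member is strictly shorter than that path exactly when $|\Theta-\Theta_0|<\Psi$.
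\end{proof}

\begin{remark}
The case $b=0$ can be checked against earlier work. For $\Gamma=0$, $\Psi$ is the threshold of~\cite{SFPB}. For $\phi_1>0$, it is the angle $\psi_{R_2}$ of~\cite[Theorem~6]{SPB}, once the factor $\tan\phi_2$ printed there is read as $\tan\phi_1$, as in the borderline formula of that paper. That statement presupposes $\Psi\le\pi$, which can fail. For $\phi_1=60^\circ$ and $\phi_2=85^\circ$ we get $\Psi\approx3.42$, and no shortest path passes through the landmark.
\end{remark}

\section{Conclusions and future work}

For every semialgebraic footprint that is the closure of its interior, canonical paths form a sufficient family with a finite language and a finite partition. Traps, which are read off from the single function $m$, are the only obstruction to the existence of shortest paths. The method uses the rotational symmetry about one landmark and the zero cost of turning on the spot. Several landmarks and minimum time each remove one of these properties, and are not covered here.

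\appendix
\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}

\begin{proof}
Let $u(t)\in\tilde G$ be the lifted window. Its image is connected, so it contains $R$, and $m_R=m(v)$. Fix $|c|\le m(v)$. If $\gamma$ meets $O$, then $c=0$ and the terms $c\dot\psi$ below are omitted.

At almost every time with $\dot\rho\ne0$, the window lies inside an edge, and~\eqref{eq:forms} gives
\begin{equation}\label{eq:a1}
|\dot q|-c\dot\psi\ge p(u,\sigma c)\,|\dot\rho| .
\end{equation}
At almost every time with $\dot\rho=0$, either $\dot q=0$, or the window is lateral and
\begin{equation}\label{eq:a2}
|\dot q|-c\dot\psi\ge\Big(1-\frac{|c|}{m(u)}\Big)|\dot q|\ge0 .
\end{equation}
The right side of~\eqref{eq:a1} is integrable for $c=0$. By Proposition~\ref{pr:p}, it is then integrable for every allowed $c$.

We apply the area formula~\cite{EG} to the Lipschitz function $\rho(t)$. For almost every $r$, the set $\{\rho=r\}$ is finite and $\dot\rho$ exists and is nonzero on it. Moreover, $\int h|\dot\rho|\,dt=\int\sum_{\rho(t)=r}h(t)\,dr$ whenever $h|\dot\rho|$ is integrable.

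A point inside an edge separates the tree $\tilde G$ into two parts, so successive passages through it have opposite directions. Apply this before and after the visit to $v$. For almost every $u$, the passages of $\gamma$ through $u$ are those of $R$, together with some number $j(u)\ge0$ of opposite pairs. Integrating~\eqref{eq:a1} and~\eqref{eq:a2} gives
\[
L(\gamma)-c\Theta\ge\Phi_R(c)+\int j(u)\,w(u,c)\,|d\rho|\ge\Phi_R(c),
\]
where the integral is over the windows visited. This proves the first claim.

Under the additional hypotheses, all these inequalities are equalities. Proposition~\ref{pr:p} gives $w>0$ almost everywhere, so $j=0$ almost everywhere. By~\eqref{eq:a2}, $\dot q=0$ at almost every time with $\dot\rho=0$. By~\eqref{eq:a1}, $\tau$ is a minimizer at almost every other time. The area formula applied to $\dot\psi=(\sigma\tau/\rho)|\dot\rho|$ gives the second claim.
\end{proof}

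\section{Proof of Theorem~\ref{th:finite}}\label{ap:finite}

We use two published results.
\begin{itemize}
\item For a semialgebraic function $h(\xi,r)$, the set of $\xi$ for which $h(\xi,\cdot)$ is integrable is globally subanalytic. On this set the integral is a polynomial in globally subanalytic functions and their logarithms~\cite{CLR}; see also~\cite[Theorem~1.3]{CM}. In particular it is definable in the structure $\mathbb R_{\rm an,exp}$.
\item Finitely many sets and functions definable in $\mathbb R_{\rm an,exp}$ admit a finite decomposition into analytic cells, compatible with the sets, on which the functions are analytic~\cite{DM}.
\end{itemize}

\begin{proof}
\emph{The language.} Fix a window $u_e$ inside each edge $e$. The part of a minimal canonical path between two visits to $u_e$ has length at most $\pi m(u_e)$. Otherwise we could replace it by a slide with $|\lambda|\le\pi$, and Proposition~\ref{pr:slide} would give a feasible path shorter than $d(Q,P)$. A walk without backtracking must reach a vertex between consecutive visits to $u_e$, which costs a fixed positive length. So the number of edges traversed is bounded in terms of $\Omega$.

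On each edge, the pairs $(\rho,c)$ for which the smaller or the larger minimizer gives a specified letter form a semialgebraic set. The number of arcs per traversal is therefore bounded independently of $c$. This proves the first claim.

Now let $\Omega$ be a convex polygon. Every loop of $G$ lifts, up to reparametrization, to a loop in $\Omega$, which is contractible. Hence $G$ is a tree. Call a window special if it contains $0$, a corner, or the foot of the perpendicular from $0$ to a side. There are at most $2n+1$ special windows. Any other window is a full circle in the interior of $\Omega$, or an arc that meets $\partial\Omega$ only at its ends, transversally. So a route splits into at most $4n+4$ pieces, on each of which $\rho$ is monotone and the windows are full circles or have their ends on two fixed lines. Taking these lines as parameters of one semialgebraic family bounds the number of arcs per piece by an absolute constant.

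\emph{Bounded winding.} Suppose that a minimal canonical path avoids $O$ and has $|\Theta-\Theta_0|>2\pi$. Choose an admissible $\Theta'$ strictly between $\Theta_0$ and $\Theta$ with $|\Theta'-\Theta_0|\le2\pi$. The convex function $J(R,\cdot)$ is least at $\Theta_0$, and $J(R,\Theta')\ge d=J(R,\Theta)$. So it is constant between $\Theta_0$ and $\Theta$. Every maximizer $c$ at $\Theta'$ is a subgradient of this function, and hence is $0$. Propositions~\ref{pr:turn} and~\ref{pr:route} give a minimal canonical path with sweep $\Theta'$ and $\lambda=0$. Thus, for paths avoiding $O$, the restriction $|\Theta-\Theta_0|\le2\pi$ affects neither the minimum nor the criterion of Theorem~\ref{th:exist}.

\emph{The partition.} Let $u_Q$ vary inside an edge, and let $f$ be a primitive of $\tau_0/\rho$ on that edge. Use the coordinates $\rho_Q$ and $\chi\in[0,2\pi)$, where $\chi\equiv\psi_Q+f(\rho_Q)$. The admissible sweeps are $f(\rho_Q)-\chi+2\pi k$ with $k\in\mathbb Z$. For each of the finitely many relevant edge sequences of a trunk avoiding $o$, the difference $\Theta_0-f(\rho_Q)$ is constant. So only finitely many $k$ are needed.

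The canonical paths with a bounded number of edge traversals form finitely many semialgebraic families. Their parameters are $\rho_Q$, the pivot, $c$, the change point and $\lambda$. The word, and the presence of a nonzero slide at a trap, are semialgebraic conditions on these parameters. By~\eqref{eq:forms} and the first result quoted above, the length, the sweep and $f$ are definable.

It follows that $d$ is a definable function of $(\rho_Q,\chi)$. The set where a given word is minimal, with or without a nonzero slide at a trap, is definable too. Take an analytic cell decomposition compatible with these sets and with $d$ and $f$. On each cell choose a minimal word, with no nonzero slide at a trap if possible. When this is not possible, Theorem~\ref{th:exist} shows that no state of the cell admits a shortest path. If $u_Q$ is a vertex, the same argument applies with the single coordinate $\psi_Q$.
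\end{proof}

\end{document}
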